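# A Sharp Mixing Threshold for Optimization-Based Sampling of CFN Phylogenies on a Fixed Number of Taxa

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Misra, Blelloch, Ravi, and Schwartz (2011) introduced a Markov chain that samples phylogenies by changing one ancestral character at a time and then re-optimizing the tree. For the Cavender-Farris-Neyman (CFN) model on $N$ taxa and $M$ characters, they proved rapid mixing at inverse temperatures $\beta$ below about $1/(3NM\ln M)$. We show that the temperature need not grow with the sequence length, and that for every fixed $N\ge4$ the worst-case threshold is exactly $\beta=1/3$. On every input, the mixing time is $O(M\ln M)$ below the threshold and polynomial in $M$ at it. Above the threshold, some inputs require time exponential in $M$. When $N$ also grows, we prove a bound of $O(NM\ln(NM))\exp(O(\beta^2N\ln N))$, provided that $\beta$ is at most a constant smaller than $1/3$ and $M$ exceeds a suitable polylogarithm of $N$. This bound is polynomial for $\beta=O(N^{-1/2})$. With no condition on $M$, the mixing time is $O(NM\ln(NM))$ for $\beta\le1/(\sqrt N\ln^2N)$. The upper bounds hold for every family of candidate trees, and in that generality an exponential dependence on $\beta^2N$ is unavoidable.

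**Key words:** ancestral likelihood, Glauber dynamics, Markov chain Monte Carlo, mixing time, phylogenetic trees.

## 1. INTRODUCTION

Uncertainty in a phylogeny is usually assessed by running a Markov chain on trees, often alongside heated copies of that chain (Huelsenbeck and Ronquist, 2001). A heated chain raises the likelihood to a power $\beta<1$, which lowers the barriers between competing trees. Heating also discards information in the data, so one would like to know how large $\beta$ can be before convergence becomes slow. Few phylogenetic samplers are understood well enough to answer this question.

For the uniform distribution on trees, polynomial mixing bounds were given by Aldous (2000) and by Diaconis and Holmes (2002), and Féray and Teyssier (2026) determined the order of the mixing time of Aldous's chain. In the presence of data, Štefankovič and Vigoda (2011) proved rapid mixing of subtree pruning and regrafting when a single tree with very short branches generates the characters. Mossel and Vigoda (2005) proved slow mixing on mixtures of two trees.

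Misra et al. (2011) obtained a guarantee for arbitrary data by changing the state space. Their chain moves among assignments of sequences to the internal nodes and scores each assignment by its best tree. The score is the ancestral likelihood, whose global maximization is NP-hard (Addario-Berry et al., 2004). Using path coupling (Bubley and Dyer, 1997), they proved rapid mixing under the CFN model for
$$
\beta<\frac{\ln(1+1/(NM))}{3\ln M}\approx\frac1{3NM\ln M}. \tag{1}
$$
We know of no later improvement for this chain. General criteria for single-site dynamics, such as the Hessian condition of Anari et al. (2023), require control of second differences of the log-likelihood. The maximum over trees makes such control difficult.

In this article, we analyze the same chain and locate its worst-case threshold for every fixed $N\ge4$. The mixing time is $O(M\ln M)$ for $\beta<1/3$ (Theorem 1) and polynomial in $M$ for $\beta=1/3$ (Theorem 2). For every $\beta>1/3$, including the unheated case $\beta=1$, it is exponential in $M$ on some inputs (Theorem 3).

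We also improve the dependence on $N$. For all $N\ge4$ and all $M$, the range (1) can be replaced by $\beta\le1/(\sqrt N\ln^2N)$. Polynomial mixing extends to $\beta$ of order $N^{-1/2}$ once $M$ exceeds a constant multiple of $\ln^3N$ (Corollary 1). These bounds allow any family of candidate trees, and for arbitrary families the exponent $-1/2$ is optimal (Theorem 4). For the particular family used by Misra et al., we do not settle whether mixing is polynomial in both $N$ and $M$ at a constant $\beta>0$.

The main observation is that one character has little effect on the likelihood of an edge whose endpoint sequences are nearly uncorrelated. Each internal node meets three edges, so for $3\beta<1$ the dynamics reduces the largest correlation, however the optimal tree changes. To turn this into a mixing bound, we replace the last update of each character by a fair coin and estimate the cost in relative entropy. This is a discrete form of coupling by change of measure (Arnaudon et al., 2006). The resulting exponential of a squared gradient parallels the perturbation theory of Aida and Shigekawa (1994). Exposing the last updates in order is also a known way to obtain warm starts for Glauber dynamics; see, for example, Wang (2026).

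Sections 2 and 3 define the model and the chain. Section 4 shows that each step takes polynomial time. Section 5 proves the upper bounds, and Section 6 proves the lower bounds.

## 2. NOTATION

The input consists of $N\ge4$ taxa $x_1,\dots,x_N$, each with a sequence in $\{\pm1\}^M$. We refer to the $M$ characters as *columns*. Put $n=N-2$ and $m=nM$.

A *tree* is an unrooted binary tree whose leaves are the taxa and whose internal nodes are labeled $1,\dots,n$. It has $2N-3$ edges. Rooting at node $n$ and listing the parent of every other node shows that there are at most $N^{2N}$ trees. A tree is *ranked* if internal labels decrease along every path away from $n$. Two taxa with a common neighbor form a *cherry*.

A *state* $\phi\in\Omega=\{\pm1\}^{n\times M}$ assigns a sequence $\phi_v$ to each internal node $v$. Its $m$ entries are called *bits*, and $\phi^i$ denotes $\phi$ with bit $i$ flipped. The uniform distribution on $\Omega$ is $\nu$. A *pair* $uv$ consists of two distinct nodes, at least one of them internal. There are fewer than $2N^2$ pairs. We write $d_{uv}(\phi)$ for the Hamming distance between the sequences at $u$ and $v$. Finally, $y^+=\max\{y,0\}$ and $\ln^+y=\ln\max\{y,1\}$.

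The mixing time $\tau$ is the least number of steps after which the chain is within total variation distance $1/4$ of its stationary distribution $\pi$, from every starting state. We use three standard facts about lazy reversible chains (Levin et al., 2008, Chapters 4, 7, and 12).

- **(F1)** If any two $t$-step distributions are within distance $1-\varepsilon$, then the distance to $\pi$ after $kt$ steps is at most $(1-\varepsilon)^k$.
- **(F2)** If the spectral gap is $\mathrm{gap}$, then $\tau\le\lceil\ln(4/\min\pi)/\mathrm{gap}\rceil$.
- **(F3)** If $0<\pi(A)\le1/2$, and $\partial A$ is the set of states outside $A$ reachable from $A$ in one step, then $\tau\ge\pi(A)/(4\pi(\partial A))$.

## 3. LIKELIHOOD MODEL

Under the CFN model, an edge changes each character independently with some probability $p\in[0,1/2]$. As in Section 5 of Misra et al. (2011), every edge is given its most likely length. An edge whose ends are at distance $k$ then has likelihood
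$$
\lambda(k)=\max_{0\le p\le1/2}p^k(1-p)^{M-k}.
$$
The maximum is attained at $p=\min\{k/M,1/2\}$. Put $g(k)=\ln(2^M\lambda(k))$. As a function of real $k\in[0,M]$, it is convex and nonincreasing, with
$$
0\le g\le M\ln2,\qquad -g'(k)=\ln^+\frac{M-k}{k}\quad(k>0). \tag{2}
$$

Let $\mathcal R$ be a nonempty family of trees. Misra et al. optimize over the family of all ranked trees. Omitting the constant factor contributed by the root, define
$$
L_T(\phi)=\prod_{uv\in T}\lambda(d_{uv}(\phi)),\qquad W_T(\phi)=\sum_{uv\in T}g(d_{uv}(\phi)),
$$
and put $L=\max_{T\in\mathcal R}L_T$ and $W=\max_{T\in\mathcal R}W_T$. The target distribution at inverse temperature $\beta\ge0$ is
$$
\pi(\phi)\ \propto\ L(\phi)^\beta\ \propto\ e^{\beta W(\phi)}.
$$

**The Markov chain.** We use the chain from the proof of Theorem 1 of Misra et al. With probability $1/2$, a step does nothing. Otherwise, it chooses a uniform bit $i$ and moves from $\phi$ to $\phi^i$ with probability $\pi(\phi^i)/(\pi(\phi)+\pi(\phi^i))$. We say that such a step *updates* bit $i$. Equivalently, an update sets the bit to $\sigma\in\{\pm1\}$ with probability
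$$
\frac{e^{\sigma h_i(\phi)}}{2\cosh h_i(\phi)},\qquad h_i(\phi)=\frac\beta2\Big(W(\phi^{i\to+1})-W(\phi^{i\to-1})\Big), \tag{3}
$$
where $\phi^{i\to\sigma}$ is $\phi$ with bit $i$ set to $\sigma$.

## 4. SOLVING THE OPTIMIZATION STEP

Misra et al. evaluate $W$ with an integer linear program, which they treat as theoretically hard. The ranking constraint in fact makes it easy, so a polynomial bound on $\tau$ also gives a polynomial running time.

**Lemma 1.** *Given the numbers $g(d_{uv}(\phi))$, a ranked tree maximizing $W_T(\phi)$ can be found with $O(N^3)$ arithmetic operations.*

**Proof.** Give node $n$ three slots and every other internal node two, for a total of $2N-3$. A taxon may occupy any slot. An internal node $v<n$ may occupy any slot of a node $u>v$. Placing $v$ in a slot of $u$ has weight $g(d_{uv}(\phi))$.

Every ranked tree gives a perfect matching of the nonroot nodes to the slots of their parents. Conversely, in any perfect matching, following parents increases the label until node $n$ is reached. The matching therefore defines a ranked tree of the same weight. This is an assignment problem, which can be solved with $O(N^3)$ operations (Edmonds and Karp, 1972). ■

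## 5. MIXING TIME UP TO THE THRESHOLD

Throughout this section, the input and the family $\mathcal R$ are arbitrary.

### 5.1. Below the threshold

Lemma 2 of Misra et al. bounds the largest possible effect of one bit. We need a version that depends on the state. Put $\ell=\frac12\ln(eM)$, and define
$$
z(0)=z(1)=\ell,\qquad z(k)=\min\Big\{\ell,\ \frac12\ln^+\frac{M-k+1}{k-1}\Big\}\quad(2\le k\le M).
$$
Let $Z(\phi)=\max_{uv}z(d_{uv}(\phi))$, where the maximum is over all pairs.

**Lemma 2.** *Flipping one bit of $\phi$ changes each $W_T$, and hence $W$, by at most $6Z(\phi)$. In particular, $|h_i(\phi)|\le3\beta Z(\phi)\le3\beta\ell$.*

**Proof.** By convexity, the largest change of $g$ between consecutive integers is
$$
g(0)-g(1)\le\int_0^1\ln(M/y)\,dy=2\ell.
$$
For $k\ge2$, equation (2) also gives $|g'|\le\ln^+\frac{M-k+1}{k-1}$ on $[k-1,M]$. Thus, changing $k$ by one changes $g(k)$ by at most $2z(k)$. A flip affects three edges of each tree. ■

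A *schedule* of length $t_*$ records, for each of $t_*$ steps, which bit is updated, if any. Its entries are independent, and each names a given bit with probability $1/(2m)$.

Fix a starting state and a schedule that updates every bit. Let $t_i$ be the last step that updates bit $i$. The *auxiliary process* $Y_0,\dots,Y_{t_*}$ follows this schedule and the rule (3), except that at each step $t_i$ it sets bit $i$ by a fresh fair coin. Its final state has law exactly $\nu$.

**Lemma 3.** *Let $\mathcal G$ be a set of schedules of length $t_*$ that has probability at least $1/2$ and whose members update every bit. Suppose that, for every schedule in $\mathcal G$ and every starting state,*
$$
\sum_i E\big[h_i(Y_{t_i-1})^2\big]\le D.
$$
*Then $\tau\le7t_*e^D$.*

**Proof.** Fix a schedule in $\mathcal G$. Let $Q_\phi$ be the law of the final state of the original chain, started at $\phi$ and run on this schedule.

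The relative entropy of a fair coin with respect to (3) is $\ln\cosh h_i\le h_i^2/2$. By the chain rule, the law of the auxiliary trajectory has relative entropy at most $D/2$ with respect to the law of the original trajectory. Passing to final states gives $\mathrm{KL}(\nu\,\|\,Q_\phi)\le D/2$.

For two starting states $\phi$ and $\phi'$, Jensen's inequality now yields
$$
\sum_{\Omega}\sqrt{Q_\phi Q_{\phi'}}=E_\nu\sqrt{\frac{Q_\phi}{\nu}\,\frac{Q_{\phi'}}{\nu}}\ \ge\ e^{-D/2}.
$$
By Cauchy-Schwarz, the square of the left side is at most $2\sum_\Omega\min\{Q_\phi,Q_{\phi'}\}$. Hence $Q_\phi$ and $Q_{\phi'}$ are within distance $1-e^{-D}/2$. Averaging over schedules shows that any two $t_*$-step distributions are within distance $1-e^{-D}/4$. Apply (F1) with $k=\lceil6e^D\rceil$. ■

We next show that $Z(Y_t)$ is small by the time the last updates take place. Fix $\delta\in(0,1)$. In the rest of this subsection, $C$ denotes a constant that depends only on $\delta$ and may change from line to line. Put $q=(8/\delta)\ln(2N^2)$. In Lemmas 4 and 5, we assume
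$$
3\beta\le1-\delta,\qquad M^\delta\ge17q\ln(eM),\qquad M\ge\ln^2N. \tag{4}
$$
For a fixed schedule and starting state, let $a_t=\|Z(Y_t)\|_q$, where $\|\cdot\|_q$ is the $L^q$ norm over the outcomes of the updates.

**Lemma 4.** *Suppose that every bit has been updated by time $t$. For a pair $uv$, let $s_j(uv)$ be the last step up to time $t$ that updates column $j$ at $u$ or at $v$. Then*
$$
a_t\le\Big(1-\frac\delta4\Big)\max_{uv}\frac1M\sum_{j=1}^Ma_{s_j(uv)-1}+\xi,\qquad\text{where }\ \xi=C\sqrt{\frac{\ln N}M}.
$$

**Proof.** Fix a pair. The times $s_j=s_j(uv)$ are distinct and deterministic. Let $\eta_j$ indicate that $u$ and $v$ disagree in column $j$ at time $t$. This value is decided at step $s_j$. Let $\mu_j$ be its conditional mean given $Y_0,\dots,Y_{s_j-1}$. Put
$$
d=\sum_j\eta_j=d_{uv}(Y_t),\qquad\mu=\sum_j\mu_j,\qquad b_j=(1-\delta)Z(Y_{s_j-1}),\qquad b=\frac1M\sum_jb_j.
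$$
By Lemma 2, $\mu_j\ge1/(1+e^{2b_j})$. This also holds when step $s_j$ uses a fair coin. The function $y\mapsto1/(1+e^{2y})$ is convex for $y\ge0$, and $b\le(1-\delta)\ell$. Therefore
$$
\mu\ \ge\ \bar\mu:=\frac M{1+e^{2b}}\ \ge\ \frac{M^\delta}{2e}. \tag{5}
$$

We need two estimates on the lower tail of $d$. When ordered by $s_j$, the variables $\mu_j-\eta_j$ are martingale differences bounded by one. The Azuma-Hoeffding inequality shows that $X=(\mu-d)^+$ satisfies $\Pr[X\ge y]\le e^{-y^2/(2M)}$. Integrating gives
$$
\|X\|_q\le\sqrt{qM}. \tag{6}
$$

Next, the conditional mean of $e^{-\eta_j}$ is at most $e^{-(1-1/e)\mu_j}$, so $E\,e^{(1-1/e)\mu-d}\le1$. On the event $F=\{d-1<\mu/4\}$, this exponent exceeds $\mu/3-1$, which by (5) is at least $M^\delta/17-1$. Markov's inequality and (4) give
$$
\|1_F\|_q\le\exp\Big(\frac1q-\frac{M^\delta}{17q}\Big)\le\frac1M. \tag{7}
$$

Outside $F$, we have $d\ge2$, and the number $\rho=(1-(d-1)/\bar\mu)^+$ satisfies
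$$
\rho\le\min\Big\{\frac34,\ \frac{X+1}{\bar\mu}\Big\}.
$$
Since $d-1\ge(1-\rho)\bar\mu$,
$$
\frac{M-d+1}{d-1}\le\frac{e^{2b}+\rho}{1-\rho}\le e^{2b}\,\frac{1+\rho}{1-\rho}.
$$
It follows that $z(d)\le b+\operatorname{artanh}\rho\le b+4\rho/3$. If $b\ge2/\delta$, then $4\rho/3\le1\le\delta b/2$. If $b<2/\delta$, then $\rho\le(1+e^{4/\delta})(X+1)/M$. Using $z\le\ell$ on $F$, we obtain in every case
$$
z(d)\le(1+\delta/2)\,b+C\,\frac{X+1}M+\ell\,1_F.
$$

Minkowski's inequality, (6), (7), and $\ell\le\sqrt M$ now give
$$
\|z(d)\|_q\le\Big(1-\frac\delta2\Big)\frac1M\sum_ja_{s_j-1}+C\sqrt{\frac qM}.
$$
Finally, $a_t\le(2N^2)^{1/q}\max_{uv}\|z(d_{uv}(Y_t))\|_q$, and $(2N^2)^{1/q}=e^{\delta/8}\le1+\delta/4$. ■

**Lemma 5.** *There is a set $\mathcal G$ of schedules of length $t_*\le Cm\ln m$, of probability at least $1/2$, with the following property. Each schedule in $\mathcal G$ updates every bit, and for every starting state and every bit $i$,*
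$$
a_{t_i-1}\le C\sqrt{\frac{\ln N}M}.
$$

**Proof.** Put $\gamma=1-\delta/16$. Choose $\omega\in(0,1/e]$, depending only on $\delta$, so that
$$
e^2\sum_{k\ge1}(\omega/\gamma)^k\le\delta/16.
$$
Let $B=\lceil2m\ln(1/\omega)\rceil$, $R=\lceil(16/\delta)\ln m\rceil$, and $t_*=3RB$. Divide the schedule into $3R$ blocks of $B$ steps. The probability that $k$ given blocks miss all of $y$ given bits is $(1-y/(2m))^{kB}\le\omega^{ky}$.

Put $w=\ln(36nR^2)$, and let $\mathcal G$ consist of the schedules with these two properties:

1. Every bit is updated in the first $R$ blocks and again in the last $R$ blocks.
2. For every $k$, each run of $k$ consecutive blocks misses at most $e^2M\omega^k+w$ bits of any one internal node.

The first property fails with probability at most $2m\omega^R\le1/4$. For the second, fix a node and a run, and let $y$ be the least integer exceeding $e^2M\omega^k+w$. At least $y$ bits are missed with probability at most
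$$
\binom My\omega^{ky}\le(eM\omega^k/y)^y\le e^{-w}.
$$
There are at most $9nR^2$ choices of node and run, so the second property also fails with probability at most $1/4$.

Fix a schedule in $\mathcal G$, and define
$$
A=\frac4\delta\Big(\xi+\frac{w\ell}M\Big),\qquad\alpha_r=A+\ell\gamma^{r-R}.
$$
We show by induction on $r=0,\dots,2R$ that $a_t\le\alpha_r$ whenever $rB\le t\le t_*$. For $r\le R$, this follows from $a_t\le\ell$.

Let $r>R$ and $t\ge rB$, and fix a pair $uv$ with $v$ internal. Let $k_j$ be the least $k\ge1$ such that bit $(v,j)$ is updated in blocks $r-k+1,\dots,r$. Then $k_j\le r$ and $s_j(uv)-1\ge(r-k_j)B$. By induction, $a_{s_j(uv)-1}\le\psi(k_j)$, where $\psi(k)=\min\{\ell,\alpha_{r-k}\}$.

The increments $\psi(k+1)-\psi(k)$ lie between $0$ and $\ell\gamma^{r-R-k-1}$, and their sum is at most $\ell$. Summation by parts and property 2 give
$$
\begin{aligned}
\frac1M\sum_j\psi(k_j)&=\psi(1)+\sum_{k=1}^{r-1}\frac{|\{j:k_j>k\}|}M\big(\psi(k+1)-\psi(k)\big)\\
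&\le A+\Big(1+\frac\delta{16}\Big)\ell\gamma^{r-R-1}+\frac{w\ell}M.
\end{aligned}
$$
Since $(1-\delta/4)(1+\delta/16)\le\gamma$, Lemma 4 yields
$$
a_t\le(1-\delta/4)A+\ell\gamma^{r-R}+\frac{w\ell}M+\xi=\alpha_r.
$$
This completes the induction.

By property 1, $t_i-1\ge2RB$, so $a_{t_i-1}\le A+\ell\gamma^R\le A+\ell/m$. We have $w\le C\ln(NM)$ and, by (4), $\ln N\le\sqrt M$. Thus both $w\ell/M$ and $\ell/m$ are at most $C\sqrt{\ln N/M}$. ■

**Theorem 1.** *The following bounds hold for every input and every nonempty family $\mathcal R$.*

*(a) There is an absolute constant $C$ such that, for all $\beta\ge0$,*
$$
\tau\le C\,NM\ln(NM)\,\exp\Big(\tfrac94\beta^2NM\ln^2(eM)\Big).
$$

*(b) For each $\delta\in(0,1)$, there is a constant $C_\delta$ such that, if $0\le\beta\le(1-\delta)/3$ and $M\ge C_\delta(\ln N)^{2/\delta}$, then*
$$
\tau\le C_\delta\,NM\ln(NM)\,\exp\big(C_\delta\,\beta^2N\ln N\big).
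$$

*In particular, $\tau=O(M\ln M)$ as $M\to\infty$, for every fixed $N\ge4$ and $\beta<1/3$.*

**Proof.** For (a), a schedule of length $\lceil2m\ln(2m)\rceil$ updates every bit with probability at least $1/2$. By Lemma 2, we may apply Lemma 3 with $D=9\beta^2\ell^2m$.

For (b), we have $M^{\delta/2}\ge C_\delta^{\delta/2}\ln N$ and $M^{\delta/2}\ge(\delta/2)\ln(eM)$. Hence (4) holds when $C_\delta$ is large enough. Since $q\ge2$, Lemmas 2 and 5 give
$$
\sum_iE\big[h_i(Y_{t_i-1})^2\big]\le9\beta^2\sum_ia_{t_i-1}^2\le C\beta^2m\,\frac{\ln N}M\le C\beta^2N\ln N
$$
for every schedule in $\mathcal G$. Lemma 3 completes the proof. ■

**Corollary 1.** *There is an absolute constant $C$ such that the following hold for every input and every nonempty family $\mathcal R$.*

*(a) If $\beta\le1/(\sqrt N\ln^2N)$, then $\tau\le CNM\ln(NM)$.*

*(b) If $M\ge C\ln^3N$ and $\beta\le\min\{1/9,\,c/\sqrt N\}$, then $\tau\le CN^{1+Cc^2}M\ln(NM)$.*

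**Proof.** Part (b) is Theorem 1(b) with $\delta=2/3$.

For (a), if $M<C_\delta(\ln N)^{2/\delta}$, then $M\ln^2(eM)=O_\delta((\ln N)^{3/\delta})$. The two parts of Theorem 1 therefore give an exponent $O_\delta(\beta^2N(\ln N)^{3/\delta})$ for every $M$, as long as $3\beta\le1-\delta$. Take $\delta=3/4$ when $\sqrt N\ln^2N\ge12$. For the finitely many other $N\ge4$, we have $\beta\le1/(2\ln^24)<4/15$, and we take $\delta=1/5$. ■

### 5.2. At the threshold

Lemma 4 gives no contraction at $\beta=1/3$. We handle this case by comparison with independent noise. Let $U_s$ be the Markov semigroup that replaces each bit by a fair coin at rate one. It is self-adjoint on $L^2(\nu)$. Its generator is $\mathcal Lf=\frac12\sum_i\nabla_if$, where $\nabla_if(\phi)=f(\phi^i)-f(\phi)$.

We use the following case of the inequality of Finner (1992). If $f_1,\dots,f_k$ are nonnegative functions of a collection of independent random variables, and each variable is an argument of at most three of the functions, then $E\prod_af_a\le\prod_a(Ef_a^3)^{1/3}$.

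**Lemma 6.** *For $0\le\beta\le1/3$ and $s\ge0$, we have $U_se^{\beta W}\le Ke^{\beta W}$ pointwise, where $K=(N^3(M+1))^{2\beta N}$.*

**Proof.** Fix a pair $uv$, and let $\sigma_j$ be the product of its two states in column $j$. Substituting $\theta=1-2p$ in the definition of $\lambda$ gives
$$
e^{g(d_{uv})}=\max_{0\le\theta\le1}\prod_j(1+\theta\sigma_j).
$$
The maximum is always attained at one of the values $(1-2k/M)^+$, $k=0,\dots,M$. It is therefore at most the sum of the corresponding $M+1$ products. Applying $U_s$ to such a product replaces $\theta$ by $e^{-s}\theta$ or $e^{-2s}\theta$, according to the number of internal nodes in the pair. Hence $U_se^{g(d_{uv})}\le(M+1)e^{g(d_{uv})}$.

From a fixed starting state, the noise acts independently on different internal nodes. Each of them meets three edges of a tree, so Finner's inequality gives
$$
U_se^{W/3}\le\sum_{T\in\mathcal R}\ \prod_{uv\in T}\big(U_se^{g(d_{uv})}\big)^{1/3}\le N^{2N}(M+1)^{2N/3}e^{W/3}.
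$$
By Jensen's inequality, $U_se^{\beta W}\le(U_se^{W/3})^{3\beta}$, and the lemma follows. ■

**Theorem 2.** *There is an absolute constant $C$ such that, for every input, every nonempty family $\mathcal R$, and $0\le\beta\le1/3$,*
$$
\tau\le C(NM)^6\big(N^3(M+1)\big)^{2\beta N}.
$$

**Proof.** By (2), $0\le W\le3m\ln2$, so $\min\pi\ge4^{-m}$. Let $f$ have mean zero and variance one under $\pi$. Then $|f|\le2^m$.

Put $t=3m$. The probability that some bit has not been replaced by time $t$ is at most $me^{-t}$. Thus $|U_tf-E_\nu f|\le2^{m+1}me^{-t}\le1/2$. Since $\|f-E_\nu f\|_{L^2(\pi)}\ge1$, we get $\|f-U_tf\|_{L^2(\pi)}\ge1/2$.

Self-adjointness and Lemma 6 show that $E_\pi[U_sH]\le KE_\pi[H]$ for every $H\ge0$. Writing $U_tf-f=\int_0^tU_s\mathcal Lf\,ds$ and applying Cauchy-Schwarz, we obtain
$$
\frac14\le t\int_0^tE_\pi\big[U_s\big((\mathcal Lf)^2\big)\big]ds\le t^2K\,E_\pi\big[(\mathcal Lf)^2\big]\le\frac{9m^3K}4\sum_iE_\pi\big[(\nabla_if)^2\big].
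$$

By Lemma 2, each move $\phi\to\phi^i$ has probability at least $1/(2m(1+eM))\ge1/(8mM)$. The Dirichlet form of $f$ is therefore at least
$$
\frac1{16mM}\sum_iE_\pi\big[(\nabla_if)^2\big]\ge\frac1{144m^4MK}.
$$
This is a lower bound on the spectral gap, and (F2) finishes the proof. ■

## 6. LOWER BOUNDS

### 6.1. Above the threshold

We use two conflicting splits, padded with constant columns. Such padding is a known way to make likelihood behave like parsimony (Tuffley and Steel, 1997). Here we must also count the many ways in which the chain can disturb the padding, and this count produces the constant $1/3$.

Let $s$ be an integer with $3\le s\le M/3$. The input has three types of columns:

- In $s$ columns, $x_1$ and $x_2$ have state $-1$ and all other taxa have state $+1$.
- In $s$ columns, $x_1$ and $x_3$ have state $-1$ and all other taxa have state $+1$.
- In the remaining columns, all taxa have state $+1$.

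We call the first $2s$ columns *variable*. A remaining column is *disturbed* in $\phi$ if some internal node has state $-1$ there. Let $J(\phi)$ be the number of disturbed columns. The *cost* of a column in a tree $T$ is the number of edges whose ends disagree in that column. Let $c_T(\phi)$ be the total cost of the variable columns.

**Lemma 7.** *For every state $\phi$, the following hold.*

*(a) A disturbed column costs at least $3$ in every tree.*

*(b) Every tree $T$ has $c_T(\phi)\ge3s$.*

*(c) If $T$ has the cherry $\{x_1,x_2\}$ and $T'$ does not, then $c_T(\phi)+c_{T'}(\phi)\ge8s$.*

**Proof.** Let $S$ be the set of nodes with state $-1$ in a given column. In a disturbed column, $S$ is a nonempty set of internal nodes. It spans at most $|S|-1$ edges, so the cost is at least $3|S|-2(|S|-1)\ge3$. This proves (a).

A variable column costs at least one. It costs exactly one only if its two negative taxa form a cherry and $S$ consists of these taxa and their common neighbor. Since $N\ge4$, no tree has both cherries $\{x_1,x_2\}$ and $\{x_1,x_3\}$. This proves (b).

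For (c), fix a variable column. At least one of $T$ and $T'$ lacks the corresponding cherry. If the column costs one in one of the trees, then $S$ consists of two taxa and one internal node. In the other tree, $S$ has total degree five and spans at most one edge, so the column costs at least three. Otherwise, the column costs at least two in each tree. The two costs thus always sum to at least four. ■

**Theorem 3.** *Let $\mathcal R$ be the family of ranked trees. For every $\beta>1/3$, there is a constant $c=c(\beta)$ such that, for all $N\ge4$ and $M\ge N^c$, some input has*
$$
\tau\ge\exp(M/N^c).
$$

**Proof.** Use the input above, with $s$ to be chosen. For $k=2,3$, let $A_k$ be the set of states such that $J<s$ and $c_T<7s/2$ for some tree $T$, ranked or not, with the cherry $\{x_1,x_k\}$. By Lemma 7(c), the two sets are disjoint. The construction is symmetric in $x_2$ and $x_3$, so we may assume that $\pi(A_2)\le1/2$. Put $\rho=3s/M$.

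We first bound the weight of $A_2$ from below. Take a ranked tree with the cherry $\{x_1,x_2\}$. Give the common neighbor of these taxa the sequence of $x_2$, and set all other internal bits to $+1$. Three edges have ends at distance $s$, and all the others have ends at distance zero. This state lies in $A_2$. Since $\lambda(s)\ge(s/(eM))^s$,
$$
\sum_{\phi\in A_2}L(\phi)^\beta\ge\big(\rho/(3e)\big)^{3\beta s}. \tag{8}
$$

We next describe the boundary. A flip changes $J$ by at most one and each $c_T$ by at most three. In a state of $A_2$, Lemma 7(c) gives $c_T>9s/2$ for every tree without the cherry $\{x_1,x_2\}$. Since $s\ge3$, every state of $\partial A_2$ satisfies one of the conditions
$$
J=s\ \text{ and }\ \min_Tc_T\ge3s,\qquad\text{or}\qquad J<s\ \text{ and }\ \min_Tc_T\ge7s/2. \tag{9}
$$
In either case, all distances are at most $3s$. For $k\le3s$, we have $\lambda(k)\le(k/M)^k\le\rho^k$. So $L_T(\phi)$ is at most $\rho$ raised to the total cost of all columns in $T$.

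Put $y=2N\rho^\beta$ and $\kappa=3ey^3/\rho$. Our choice of $s$ will ensure that $y\le1$ and $\kappa\le1/2$. For a fixed tree, the internal states in a column are determined by the set of edges whose ends disagree. Summing over all assignments to one column gives
$$
\sum(2N)^{-\mathrm{cost}}\le\Big(1+\frac1{2N}\Big)^{2N-3}\le e.
$$
Consequently, the sum of $\rho^{\beta\cdot\mathrm{cost}}$ over assignments to $k$ columns with total cost at least $r$ is at most $e^ky^r$.

The number of ways to choose $j$ disturbed columns is at most
$$
\binom Mj\le(M/s)^j(1+s/M)^M\le e^s(3/\rho)^j.
$$
By Lemma 7(a), it follows that for every tree $T$, every $j\le s$, and every $r\ge0$,
$$
\sum_{\phi:\ J=j,\ c_T\ge r}L_T(\phi)^\beta\le e^s(3/\rho)^j\,e^{2s+j}\,y^{r+3j}=e^{3s}y^r\kappa^j.
$$
Sum this bound over the trees and the two cases in (9), and divide by (8). With $G=(2eN(3e)^\beta)^3$, the result is
$$
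\frac{\pi(\partial A_2)}{\pi(A_2)}\le N^{2N}G^s\big(\kappa^s+2y^{s/2}\big). \tag{10}
$$

Now $\kappa=3e(2N)^3\rho^{3\beta-1}$, and $3\beta-1>0$. There is therefore a constant $c_0=c_0(\beta)\ge1$ such that, for all $N\ge4$, the inequality $\rho\le3N^{-c_0}$ implies $G\max\{\kappa,\sqrt y\}\le1/e$. In particular, it implies $y\le1$ and $\kappa\le1/2$.

Take $s=\lfloor M/N^{c_0}\rfloor$ and $c=c_0+3$. By (10) and (F3), $\tau\ge e^s/(12N^{2N})$. Since $s\ge N^3$, this is at least $e^{s/2}\ge\exp(M/N^c)$. ■

### 6.2. Dependence on the number of taxa

Theorem 1 uses no property of the family $\mathcal R$. The next result shows that any bound of this generality must grow exponentially with $\beta^2N$.

**Theorem 4.** *For every even $N\ge6$ and every $M\ge1$, there are an input and a family $\mathcal R$ of two ranked trees such that, for all $0\le\beta\le1/6$,*
$$
\tau\ge\tfrac1{16}(eM)^{-3\beta}\exp(\beta^2N/384).
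$$

**Proof.** Give half of the taxa a sequence $a$ and the other half the sequence $-a$. Let $T$ be a tree whose internal nodes form the path $1,2,\dots,n$. Obtain $T'$ by exchanging each taxon of the first half with a distinct taxon of the second half. Take $\mathcal R=\{T,T'\}$. Then $W_{T'}(\phi)=W_T(-\phi)$.

Put $\Delta=W_T-W_{T'}$. The internal edges cancel, so $\Delta=\sum_v\Delta_v(\phi_v)$. For $1<v<n$, we have $\Delta_v=\pm(g(k)-g(M-k))$, where $k$ is the distance from $\phi_v$ to $a$. Under $\nu$, this variable has mean zero. By Pinsker's inequality, $|\Delta_v|\ge2(k-M/2)^2/M$, and the right side has mean $1/2$. Thus $\operatorname{Var}_\nu\Delta_v\ge1/4$.

For $t\in[0,1]$, define
$$
\Psi(t)=\ln E_\nu\exp\big(\beta(tW_T+(1-t)W_{T'})\big).
$$
Then $\Psi(t)=\Psi(1-t)$, and $\Psi''(t)$ is $\beta^2$ times the variance of $\Delta$ under the corresponding tilted distribution.

Under that distribution, condition on all internal sequences except those at $2,4,\dots,n-2$. These $(N-4)/2\ge N/6$ sequences are conditionally independent. Relative to the uniform law, each has density proportional to
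$$
\exp\big(\beta(g_1+g_2+tg_3+(1-t)g_4)\big), \tag{11}
$$
where each $g_r$ is $g$ evaluated at the distance to some fixed sequence.

Under the uniform law, the Chernoff bound gives $\Pr[g_r\ge y]\le e^{-y}$, so $Ee^{3\beta g_r}\le1/(1-3\beta)\le2$. By convexity of the exponential, (11) has mean at most $2$. It is also at least $1$ everywhere. The conditional density is therefore at least $1/2$, and each of these $\Delta_v$ has conditional variance at least $1/8$. Hence $\Psi''\ge\beta^2N/48$. Since $\Psi'(1/2)=0$,
$$
\Psi(1)-\Psi(1/2)\ge\beta^2N/384.
$$

Let $S=\{|\Delta|\le12\ell\}$. On $S$, we have $W\le(W_T+W_{T'})/2+6\ell$, while $W\ge W_T$ everywhere. It follows that
$$
\pi(S)\le e^{6\beta\ell+\Psi(1/2)-\Psi(1)}\le\varepsilon:=(eM)^{3\beta}e^{-\beta^2N/384}.
$$
If $\varepsilon>1/2$, the theorem follows from $\tau\ge1$. Otherwise, let $A=\{\Delta>0\}$. Symmetry gives $1/4\le\pi(A)\le1/2$, and Lemma 2 gives $\partial A\subseteq S$. By (F3), $\tau\ge1/(16\varepsilon)$. ■

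### 6.3. Discussion

The sets $A_2$ and $A_3$ in Theorem 3 are invariant under permutations of the internal labels. The bottleneck therefore separates ancestral reconstructions that support different splits, rather than different labelings of one reconstruction. It is a worst-case example, and it does not determine the threshold for data generated by a single tree.

Theorems 1 and 4 nearly agree on how $\beta$ must scale with $N$ when the family of trees is arbitrary. Take $M=N$, for example, and $\beta\le1/9$. Mixing is polynomial for every input and family if $\beta^2N=O(1)$. It can be superpolynomial if $\beta^2N/\ln N\to\infty$. Going substantially beyond $N^{-1/2}$ for the family of all ranked trees would require an argument specific to that family.

## 7. CONCLUSION

For each fixed number of taxa $N\ge4$, the CFN sampler of Misra et al. mixes in time polynomial in the sequence length on all inputs if and only if $\beta\le1/3$. Both directions come from the degree of the internal nodes. The three edges at a node limit the bias of an update, and they also set the least cost of disturbing a constant character.

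When the number of taxa grows, the proven range of $O(NM\ln(NM))$ mixing extends to $\beta\le1/(\sqrt N\ln^2N)$, for every sequence length. It remains open whether the chain on all ranked trees mixes in time polynomial in both $N$ and $M$ at some constant $\beta>0$. The assignment structure in Lemma 1, which our mixing bounds do not use, may help with that question.
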